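# How Good Can a Staircase Be? The Exact Regret of Linear Procedures for Threshold Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The staircase is the usual adaptive procedure of psychophysics, and the usual baseline for model-free methods such as Dichotomous Optimistic Search (DOS). We ask how small its worst-case simple regret can be made by choosing its steps well. For $T$ trials, a target probability $\mu_*$, and monotone psychometric functions that are $\alpha$-Hölder at the threshold, the answer is

$$(1+o(1))\sqrt{\frac{\mu_*(1-\mu_*)\,\log T\,\log\log T}{2\alpha T}} .$$

This value is attained by the final level of a staircase whose steps shrink geometrically. It improves on the guarantee of DOS by a factor of order $\sqrt{\log T}$. The matching lower bound holds for every procedure whose stimuli are linear in the past responses, however the data are analyzed afterwards. Nonlinear procedures achieve $\mathcal O(\sqrt{\log T/T})$, so the iterated logarithm is the price of linear feedback.

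## 1. Introduction

In a psychometric experiment, an observer detects a stimulus of intensity $s$ with an unknown probability $\Psi(s)$ that increases with $s$. The experimenter has $T$ trials to find an intensity that is detected with a prescribed probability $\mu_*$. The simplest strategy is the *staircase*: lower the intensity after a detection, and raise it after a miss.

Audiffren (2021) cast this task as a continuous bandit problem and introduced DOS, a bisection method based on confidence intervals. Under a local Hölder condition, its simple regret is $\mathcal O\big(\sqrt{(\log T)^2\log\log T/T}\big)$. In that work the staircase serves as a foil. Its guarantees are described as depending on the shape of $\Psi$. In the experiments its regret stops improving as $T$ grows, which is attributed to steps that would have to be tuned to $\Psi$.

This suggests a question. *With the best possible list of steps, and no knowledge of the shape of $\Psi$, how good is a staircase?* We answer it, including the leading constant.

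First, we show that a staircase with geometrically decreasing steps, followed by a short plateau, attains the value in the abstract (Theorem 1). It runs no test and stores nothing but its current level and the trial number. If $\alpha$ is unknown, the loss is a factor that grows arbitrarily slowly with $T$.

Second, and this is our main result, we show that this value cannot be improved (Theorem 2). Non-monotone steps, interleaved tracks, momentum, averaging, restarts and fitting a curve to the data all fail to lower the constant. The proof rests on a limit to how accurately a weighted sum of slightly biased bits can be steered toward a target.

Third, we show that the steps do need tuning, but to $T$. With a list chosen without knowledge of the horizon, the final level converges polynomially more slowly in the worst case (Proposition 3).

## 2. The Threshold Estimation Problem

**Notation.** The psychometric function $\Psi:[0,1]\to[0,1]$ is continuous and nondecreasing. The target $\mu_*\in(0,1)$ is known, and $s_*\in[0,1]$ is an unknown point with $\Psi(s_*)=\mu_*$. A level outside $[0,1]$ is presented, or returned, as the nearest endpoint. Equivalently, we extend $\Psi$ to $\mathbb R$ by constants. We write

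$$g=\Psi-\mu_*,\qquad \sigma^2=\mu_*(1-\mu_*).$$

At trial $t$ the agent chooses a level $s_t$ and observes $Y_t=\mathbf 1\{U_t\le\Psi(s_t)\}$, where the $U_t$ are independent and uniform on $[0,1]$. After $T$ trials she returns $\hat s$ and incurs the simple regret $\mathcal R_T=|g(\hat s)|$. Logarithms are natural. Unless stated otherwise, $C$ denotes a constant that depends only on $\mu_*$ and may change from line to line.

**Assumption 1.** There are $\nu,\alpha>0$ such that $|g(s)|\le\nu|s-s_*|^\alpha$ for all $s$.

This is the assumption of Audiffren (2021), with $\rho=2^{-\alpha}$. We denote the corresponding class by $\mathcal F(\nu,\alpha)$. Its members may be nearly flat on long intervals, and arbitrarily steep away from $s_*$.

**Definition 1 (Staircase).** Given $s_1$ and a preset list of steps $\gamma_t\ge0$, the staircase is

$$s_{t+1}=s_t-\gamma_t(Y_t-\mu_*).\tag{1}$$

The level moves down by $(1-\mu_*)\gamma_t$ after a detection and up by $\mu_*\gamma_t$ after a miss. This is the weighted up-down rule (Kaernbach, 1991), which is available for every $\mu_*$. It is also the recursion of Robbins and Monro (1951).

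**Definition 2 (Linear procedure).** A procedure is linear if

$$s_t=a_{t,0}+\sum_{j<t}a_{t,j}(Y_j-\mu_*)\qquad(1\le t\le T).$$

The real coefficients may depend on $T,\mu_*,\nu,\alpha$ and on a random seed, but not on the responses. The output $\hat s$ is an *arbitrary* function of the data and the seed.

**Remark 1 (Scope).** Linear procedures include the method of constant stimuli, all staircases (1), and randomly interleaved staircases. They also include variants of (1) with momentum, averaging, quadratic regularization or scheduled restarts. They do not include DOS, rules such as two-down one-up, or changes of step triggered by reversals.

## 3. Related Works

**Staircases in Psychophysics.** Up-down methods go back to Dixon and Mood (1948); see Cornsweet (1962) and Levitt (1971) for their use in psychophysics. Audiffren and Bresciani (2022) compare them with DOS and with Bayesian methods. Audiffren (2023) proposes another model-free method, ZOOM, and reports faster convergence.

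**Stochastic Approximation.** For a fixed $\Psi$ with positive slope at $s_*$, averaging the levels of (1) gives the rate $T^{-1/2}$ (Polyak & Juditsky, 1992). This rate is not uniform over $\mathcal F(\nu,\alpha)$. Yu, Banerjee and Ritov (2026) document the losses of the classical step sizes at flat or discontinuous crossings, and turn to bisection instead.

Our regret is the gradient norm of a convex function of one variable. For Lipschitz gradients in any dimension, the standard analysis of stochastic gradient descent needs of order $\varepsilon^{-4}$ queries to reach gradient norm $\varepsilon$. Recursive regularization needs of order $\varepsilon^{-2}(\log 1/\varepsilon)^3$, and every algorithm needs at least of order $\varepsilon^{-2}\log(1/\varepsilon)$ (Allen-Zhu, 2018; Foster et al., 2019).

Geometric step decay is an old idea (Goffin, 1977), and the work closest to our upper bound concerns it. Building on Xu, Lin and Yang (2017), Davis, Drusvyatskiy and Charisopoulos (2019) locate the minimizer of a sharp function within distance $w$ using $\mathcal O(\log(1/w)\log\log(1/w))$ samples. Their method uses restarts, proximal terms and an ensemble of runs, and the same product of logarithms appears in our bound. Theorem 1 differs in that it treats the unmodified last iterate, assumes no growth of $g$, and has the optimal constant. We know of no earlier result showing that the iterated logarithm is necessary for all preset steps.

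**Other related works.** Noisy binary search removes the iterated logarithm of naive bisection through backtracking or Bayesian updates (Karp & Kleinberg, 2007; Gretta & Price, 2024). Theorem 2 shows that no linear rule can do the same. Lower bounds for methods with preset linear updates were developed in deterministic optimization by Arjevani and Shamir (2016), with different tools. The role of the horizon for the last iterate is known for error in function value (Ge et al., 2019; Kornowski & Shamir, 2026).

## 4. Contributions

We first analyze the geometric staircase, then prove the lower bound, and finally compare with other procedures. This section gives the ideas. Complete proofs are in Appendix A.

### 4.1. The Geometric Staircase

The procedure has one parameter, the depth $n$. Over the experiment, the step shrinks by the factor $e^{-n}$.

> **Algorithm 1: Geometric staircase**
>
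> **Parameters:** $\mu_*$, horizon $T\ge100$, depth $n\in[4,\sqrt T]$.
>
> **Initialization:** $k=\lceil T/\sqrt n\rceil$, $\;N=T-k$, $\;\lambda=n/N$, $\;s_1=1/2$.
>
> **Main loop:** for $t=1,\dots,T$, apply (1) with $\gamma_t=\sqrt\lambda\,e^{-\lambda\min(t-1,N)}$.
>
> **Output:** $s_{T+1}$.

We call the first $N$ trials the *descent*. The last $k$ trials form the *plateau*, on which the step equals $\gamma=\sqrt\lambda e^{-n}$. The constraints on $T$ and $n$ give

$$\lambda\le\min\Big(\frac14,\frac3n\Big),\qquad \lambda\le\frac nT\Big(1+\frac C{\sqrt n}\Big),\qquad \sqrt n\le\lambda k\le4\sqrt n.\tag{2}$$

**The descent.** The descent brings the level very close to a point of small regret. Let $\hat\varepsilon$ be the smallest $u\ge0$ such that

$$g(s_{N+1}-u\gamma/\lambda)\le u\quad\text{and}\quad g(s_{N+1}+u\gamma/\lambda)\ge-u.\tag{3}$$

It exists by continuity, and (3) holds for all $u\ge\hat\varepsilon$.

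**Lemma 1.** $\mathbb E(\hat\varepsilon)\le\sigma\sqrt{\lambda\log n}+C\sqrt\lambda$.

*Sketch.* Suppose that the track stays in $\{g>u\}$ from time $\tau$ on. The drift moves it down by about $u\gamma_\tau/\lambda$. This must be offset by noise of standard deviation about $\sigma\gamma_\tau/\sqrt{2\lambda}$. As in the law of the iterated logarithm, there are only about $n$ essentially different choices of $\tau$.

**The plateau.** Being close to a good point is not enough, because $\Psi$ may rise abruptly next to it. The plateau makes it unlikely that the track ends on the wrong side of such a rise.

**Lemma 2.** *Let $\varepsilon,D\ge0$ satisfy $g(x-D)\le\varepsilon$. Run (1) from $x$ for $k$ trials with constant step $\gamma$, and let $z_k$ be the final level. Then*

$$\mathbb E\,(g(z_k)-\varepsilon)^+\le C\Big(\frac D{\gamma k}+\frac1{\sqrt k}\Big)+\nu\big(2\gamma\sqrt{k\log T}\big)^\alpha+T^{-2}.$$

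*Sketch.* We dominate the track by a chain whose update preserves order. For that chain, the excess regret at the final time is bounded by a time average. This average is controlled by the total distance that the chain is pushed down.

Together, the two lemmas give our upper bound.

**Theorem 1 (Upper bound).** *For every $\Psi\in\mathcal F(\nu,\alpha)$, Algorithm 1 satisfies*

$$\mathbb E(\mathcal R_T)\le\sigma\sqrt{\frac{n\log n}T}+C\sqrt{\frac nT}+2\nu\Big(4n^{1/4}e^{-n}\sqrt{\log T}\Big)^\alpha.$$

### 4.2. A Lower Bound for All Linear Procedures

Fix $\eta\in(0,1)$. In this subsection and in its proofs, we set

$$n=\frac{\log T}{2\alpha},\qquad \varepsilon=(1-\eta)\,\sigma\sqrt{\frac{n\log n}T},\qquad r=e^{-n+\sqrt n}.\tag{4}$$

Call a binary sequence $Y_1,\dots,Y_T$ *$\varepsilon$-biased* if $|\mathbb P(Y_j=1\mid Y_1,\dots,Y_{j-1})-\mu_*|\le\varepsilon$ for all $j$. These are the sources of Santha and Vazirani (1986). The next result says that a fixed weighted sum of such bits cannot be steered to a typical target, even by a controller who knows the target and chooses the biases adaptively.

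**Proposition 1.** *The following holds for $T\ge T_0(\mu_*,\alpha,\eta)$. Let $X=a_0+\sum_{j\le T}a_j(Y_j-\mu_*)$, with arbitrary real coefficients. Let $(\mathbb P_\theta)_{\theta\in[0,1]}$ be a measurable family of laws of $\varepsilon$-biased sequences. Then*

$$\int_0^1\mathbb P_\theta(|X-\theta|\le r)\,d\theta\le n^{-2}.$$

*Sketch.* Consider the distance that the terms after time $\tau$ can still cover. Once a few terms are set aside, this distance must pass through almost all scales between $1$ and $r$; otherwise $X$ misses its target for simpler reasons. There are then about $n/\log n$ well-separated times after which the distance decays at rate at least $(1-\eta)n/T$. At each of these times, with probability at least $n^{-1+\eta/2}$, the noise carries the sum too far for it to return. With high probability this happens at least once.

To locate a threshold precisely, a procedure must present many stimuli close to it. Applying Proposition 1 to each stimulus rules this out.

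**Theorem 2 (Lower bound).** *Fix $\mu_*,\nu,\alpha$. As $T\to\infty$, uniformly over all linear procedures,*

$$\sup_{\Psi\in\mathcal F(\nu,\alpha)}\mathbb E(\mathcal R_T)\ge(1-o(1))\,\sigma\sqrt{\frac{\log T\log\log T}{2\alpha T}}.$$

**Corollary 1 (Exact minimax regret).** *We have*

$$\inf\ \sup_{\Psi\in\mathcal F(\nu,\alpha)}\mathbb E(\mathcal R_T)=(1+o(1))\sqrt{\frac{\mu_*(1-\mu_*)\log T\log\log T}{2\alpha T}},$$

*whether the infimum is over staircases that return their final level or over all linear procedures.*

*Proof.* Run Algorithm 1 with depth $\frac{\log T}{2\alpha}+\log\log T$. The last term in Theorem 1 is then $o(T^{-1/2})$, and the second is negligible compared with the first. Theorem 2 gives the converse. □

### 4.3. Comparisons

**Comparison with the DOS regret bound.** Like DOS, the staircase does not need $(\nu,\alpha)$. Use the depth $\omega_T\log T$, where $\omega_T\le\log\log T$ tends to infinity arbitrarily slowly. On every class $\mathcal F(\nu,\alpha)$, Theorem 1 then bounds the expected regret by

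$$(1+o(1))\,\sigma\sqrt{\frac{\omega_T\log T\log\log T}T}.$$

This is smaller than the bound for DOS by a factor of order $\sqrt{\log T/\omega_T}$.

**Remark 2 (Removing $\omega_T$).** For $1\le i\le\log T$, run Algorithm 1 with horizon $T_i=\lfloor T/(4i^2)\rfloor$ and depth $i\log T$. Present its output $T_i$ more times, and let $\hat\mu_i$ be the observed detection rate. Return the output that minimizes $|\hat\mu_i-\mu_*|+\sqrt{\log T/T_i}$.

This procedure is linear and uses at most $T$ trials. By Hoeffding's inequality, except with probability $2T^{-2}\log T$, its regret exceeds that of run $i$ by at most $2\sqrt{\log T/T_i}$, for every $i$. Taking a fixed $i>1/(2\alpha)$ gives $\mathcal O(\sqrt{\log T\log\log T/T})$ on every class simultaneously.

**Comparison with nonlinear procedures.** The following is a direct consequence of known results on noisy binary search.

**Proposition 2.** *For fixed $\mu_*,\nu,\alpha$, some procedure has expected regret $\mathcal O(\sqrt{\log T/T})$ uniformly on $\mathcal F(\nu,\alpha)$.*

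With Theorem 2, this shows that linearity costs a factor of order at least $\sqrt{\log\log T}$ in regret.

**Comparison with a list that ignores the horizon.** Classical choices such as $\gamma_t=c\,t^{-b}$ are fixed once for all horizons. No such list comes close to Theorem 1.

**Proposition 3.** *For every $s_1$ and every infinite list of steps, the staircase (1) satisfies*

$$\limsup_{T\to\infty}\;T^{\frac\alpha{2\alpha+1}}\sup_{\Psi\in\mathcal F(\nu,\alpha)}\mathbb E|g(s_{T+1})|>0.$$

## 5. Discussion

A staircase can be model free, provided that its steps are matched to the length of the experiment. It is then asymptotically minimax among all linear procedures. Its final level is already an optimal summary of the data, since no further analysis improves the leading constant.

These results concern the worst case over $\mathcal F(\nu,\alpha)$, and a particular smooth $\Psi$ may allow a faster rate. The constant is asymptotic, and the second term of Theorem 1 is smaller than the first only by a factor of order $\sqrt{\log\log T}$. We ran no experiments and make no claim about budgets of a few hundred trials. We do not know whether steps that react to reversals, as in Kesten (1958), are enough to remove the iterated logarithm.

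## A. Technical Proofs

The reflection $s\mapsto1-s$, $Y\mapsto1-Y$, $\mu_*\mapsto1-\mu_*$ preserves (1) and Assumption 1. In the proof of the upper bound, it therefore suffices to treat one side of the threshold.

### Proof of Lemma 1

Let $u=\sqrt\lambda+x$ with $x>0$, and suppose that the first inequality in (3) fails. Then $\mu_*+u<1$, the number $b=\max\{s:g(s)\le u\}$ is finite and nonnegative, and $s_{N+1}>b+u\gamma/\lambda$.

Let $\tau$ be the smallest index such that $s_t>b$ for all $\tau\le t\le N+1$. Then

$$s_\tau\le b+\gamma_\tau/\sqrt\lambda.$$

For $\tau=1$ this reads $1/2\le b+1$. For $\tau>1$ it follows from $s_\tau\le b+\gamma_{\tau-1}$ and $e^\lambda\le2\le1/\sqrt\lambda$.

Put $\zeta_t=\mu_*+u-\mathbf 1\{U_t\le\mu_*+u\}$ and $S_\tau=\sum_{t=\tau}^N\gamma_t\zeta_t$. For $\tau\le t\le N$ we have $\Psi(s_t)>\mu_*+u$, so $s_{t+1}-s_t\le\gamma_t(\zeta_t-u)$. Also, $\sum_{t=\tau}^N\gamma_t\ge(\gamma_\tau-\gamma)/\lambda$. Hence

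$$\frac{u\gamma}\lambda<\frac{\gamma_\tau}{\sqrt\lambda}+S_\tau-\frac{u(\gamma_\tau-\gamma)}\lambda,\qquad\text{that is,}\qquad S_\tau>\frac{\gamma_\tau x}\lambda.\tag{5}$$

In particular $\tau\le N$.

We use the maximal Bernstein inequality (Freedman, 1975). For independent centered variables bounded by $M$, with total variance at most $V$, the probability that some partial sum exceeds $a$ is at most $\exp(-a^2/(2V+2Ma/3))$.

Let $\delta=1/\log n$, and group the indices $\tau\le N$ by the value of $\lfloor\lambda(\tau-1)/\delta\rfloor$. There are at most $1+n\log n$ groups. In a group with first index $\tau_0$, we have $\gamma_\tau\ge e^{-\delta}\gamma_{\tau_0}$. The $S_\tau$ with $\tau\ge\tau_0$ are partial sums, in reverse time, of independent centered variables bounded by $\gamma_{\tau_0}$. Since $\operatorname{Var}\zeta_t\le\min(1/4,\sigma^2+u)$ and $1/(1-e^{-2\lambda})\le(1+2\lambda)/(2\lambda)$, their total variance is at most

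$$\gamma_{\tau_0}^2\,\frac{\sigma^2+2\sqrt\lambda+x}{2\lambda}.$$

So (5) holds for some $\tau$ in the group with probability at most $\exp(-x^2/(A+Bx))$, where

$$A=e^{2\delta}\lambda(\sigma^2+2\sqrt\lambda),\qquad B=2e^{2\delta}\lambda.$$

Let $L=\log(2+2n\log n)$. Summing over the groups and the two inequalities in (3) gives

$$\mathbb P(\hat\varepsilon>\sqrt\lambda+x)\le\exp\Big(L-\frac{x^2}{A+Bx}\Big).$$

If $x=\sqrt{Az}+Bz$, then $x^2/(A+Bx)\ge z$. Thus $\hat\varepsilon$ is stochastically dominated by $\sqrt\lambda+\sqrt{A(L+E)}+B(L+E)$, where $E$ is a standard exponential variable. By Jensen's inequality,

$$\mathbb E(\hat\varepsilon)\le\sqrt\lambda+\sqrt{A(L+1)}+B(L+1).$$

Finally, $\sqrt{L+1}\le\sqrt{\log n}+C$ and $\sqrt A\le\sqrt\lambda\,(1+C/\log n)(\sigma+\sqrt\lambda/\sigma)$. By (2), $\sqrt\lambda\log n\le C$. The lemma follows. □

### Proof of Lemma 2

Number the trials $1,\dots,k$ and the levels $z_0=x,\dots,z_k$. Let $\xi_j=\mu_*-\mathbf 1\{U_j\le\mu_*\}$ and $\varphi=\frac12(g-\varepsilon)^+$. The function $\varphi$ is nondecreasing, vanishes on $(-\infty,x-D]$, and is at most $(1-\mu_*)/2$. Define

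$$F(s,U)=s+\gamma\mu_*-\int_{s-\gamma}^s\mathbf 1\{U\le\mu_*+\varphi(v)\}\,dv.$$

This map has four properties.

1. It is nondecreasing in $s$, because the integrand takes values in $[0,1]$.
2. We have $F(s,U_j)=s+\gamma\xi_j-\gamma h(s,U_j)$, where $0\le h\le1$, $h(s,\cdot)=0$ for $s\le x-D$, and $\mathbb E\,h(s,U)\ge\varphi(s-\gamma)$.
3. If $z_{j-1}\ge s_*$, then $z_j\le F(z_{j-1},U_j)$. Indeed, $\varphi(v)\le g(z_{j-1})$ for all $v\le z_{j-1}$.
4. If $U>(1+\mu_*)/2$, then $F(s,U)=s+\gamma\mu_*$.

Let $X_0(z)=z$ and $X_j(z)=F(X_{j-1}(z),U_j)$. If $z_j\ge s_*$ for all $j<k$, properties 1 and 3 give $z_k\le X_k(x)$. Otherwise, considering the last $j<k$ with $z_j<s_*$ gives

$$z_k\le s_*+\gamma+\gamma\max_{1\le j\le k}\sum_{j<i\le k}\xi_i.$$

By Hoeffding's maximal inequality, this maximum exceeds $\sqrt{k\log T}$ with probability at most $T^{-2}$. Assumption 1 then yields

$$\mathbb E(g(z_k)-\varepsilon)^+\le2\,\mathbb E\varphi(X_k(x))+\nu\big(2\gamma\sqrt{k\log T}\big)^\alpha+T^{-2}.$$

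It remains to bound $\mathbb E\varphi(X_k(x))$. Let $M$ be independent of the $U_j$ and distributed as $\max_{0\le j\le k}\sum_{i\le j}\xi_i$. Doob's inequality gives $\mathbb EM\le\sqrt k$. Put $X'_j=X_j(x+\gamma M)$, continuing the sequence $(U_j)$ beyond $k$ when needed.

By property 2, $X_{k-j}(x)$ is stochastically dominated by $x+\gamma M$. The Markov property and property 1 therefore give

$$\mathbb E\varphi(X_k(x))\le\mathbb E\varphi(X'_j)\qquad(0\le j\le k).$$

Let $m=\lceil1/\mu_*\rceil$ and $c=((1-\mu_*)/2)^m$. By property 4, $X'_{j+m}\ge X'_j+\gamma$ with conditional probability at least $c$. Hence $\mathbb E\varphi(X'_{j+m}-\gamma)\ge c\,\mathbb E\varphi(X'_j)$. Summing over $0\le j<k$ and using property 2, we get

$$ck\,\mathbb E\varphi(X_k(x))\le\mathbb E\sum_{0\le j<k+m}h(X'_j,U_{j+1}).$$

If the sum on the right is nonzero, let $J$ be the index of its last nonzero term. Then

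$$x-D<X'_J=x+\gamma M+\gamma\sum_{i\le J}\xi_i-\gamma\sum_{j<J}h(X'_j,U_{j+1}).$$

So the sum is always at most $1+D/\gamma+M+\max_{0\le j\le k+m}\sum_{i\le j}\xi_i$. Its expectation is at most $D/\gamma+C\sqrt k$. Dividing by $ck$ completes the proof. □

### Proof of Theorem 1

We have

$$\mathcal R_T\le\hat\varepsilon+(g(s_{T+1})-\hat\varepsilon)^++(-g(s_{T+1})-\hat\varepsilon)^+.$$

Condition on the descent. By (3), Lemma 2 and its reflection apply with $x=s_{N+1}$, $\varepsilon=\hat\varepsilon$ and $D=\hat\varepsilon\gamma/\lambda$. By (2), $D/(\gamma k)\le\hat\varepsilon/\sqrt n$ and $2\gamma\sqrt k\le4n^{1/4}e^{-n}$. Also, $k^{-1/2}\le\sqrt{n/T}$. Thus

$$\mathbb E(\mathcal R_T)\le\Big(1+\frac C{\sqrt n}\Big)\mathbb E(\hat\varepsilon)+C\sqrt{\frac nT}+2\nu\Big(4n^{1/4}e^{-n}\sqrt{\log T}\Big)^\alpha.$$

Lemma 1 and the second inequality of (2) give the result. □

### Proof of Proposition 1

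The parameters are those of (4). All asymptotic statements are as $T\to\infty$, uniformly in the coefficients and in the laws $\mathbb P_\theta$. Since $T=e^{2\alpha n}$, both $\varepsilon$ and $r$ are eventually smaller than any fixed power of $1/n$.

We use two standard anticoncentration facts. The first is the Kolmogorov–Rogozin inequality (Rogozin, 1961). Write $\mathcal Q(Z,h)=\sup_x\mathbb P(x\le Z\le x+h)$. For independent $Z_j$ and $h>0$, with an absolute constant $C$,

$$\mathcal Q\Big(\sum_jZ_j,h\Big)\le C\Big(\sum_j\big(1-\mathcal Q(Z_j,h)\big)\Big)^{-1/2}.\tag{6}$$

The second is the following consequence of the Paley–Zygmund inequality.

**Lemma 3.** *There is $c_0=c_0(\mu_*)\in(0,1)$ with the following property. Let $\xi_j$ be independent variables of variance at least $\sigma^2/2$, each taking two values at distance one. Then $S=\sum_jw_j\xi_j$ satisfies*

$$\mathbb P\Big(S\ge\mathbb ES+c_0\big(\textstyle\sum_jw_j^2\big)^{1/2}\Big)\ge c_0.$$

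*Proof.* We may assume $\sum_jw_j^2=1$. Then $Z=S-\mathbb ES$ satisfies $\sigma^2/2\le\mathbb EZ^2\le1$ and $\mathbb EZ^4\le3$. By Hölder's inequality,

$$\mathbb EZ^+=\tfrac12\mathbb E|Z|\ge\tfrac12(\sigma^2/2)^{3/2}/\sqrt3.$$

The Paley–Zygmund inequality gives $\mathbb P(Z^+\ge\frac12\mathbb EZ^+)\ge\frac14(\mathbb EZ^+)^2$. □

**Setting aside a few terms.** Realize the sequence as $Y_j=\mathbf 1\{U_j\le p_j\}$, where $p_j\in[\mu_*-\varepsilon,\mu_*+\varepsilon]$ is a function of $\theta,U_1,\dots,U_{j-1}$.

Sort the indices $j\ge1$ with $|a_j|\ge r$ into classes, according to the interval $(2^{-i-1},2^{-i}]$ that contains $\min(|a_j|,1)$. There are at most $2n$ classes. Let $K=\lceil n^6\rceil$. Let $\mathcal D$ consist of the last $K$ indices of each class, or the whole class if it has fewer.

Replace $p_j$ by $\mu_*$ for $j\in\mathcal D$, leaving the other $p_j$ unchanged as functions of the $U_i$. This changes $X$ with probability at most $\varepsilon|\mathcal D|=o(n^{-3})$. It is therefore enough to bound the integral by $\mathcal O(n^{-3})$ for the modified sequence.

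Put $b_j=a_j\mathbf 1\{j\notin\mathcal D\}$ and $\kappa=c_0/4$. For $1\le\tau\le T+1$, define

$$W_\tau=\sum_{j\ge\tau}b_j(Y_j-\mu_*),\qquad A_\tau=\sum_{j\ge\tau}|b_j|,\qquad V_\tau=\sum_{j\ge\tau}b_j^2,$$

$$H_\tau=\max\big(\varepsilon A_\tau,\ \kappa\sqrt{V_\tau}\big).$$

The sequence $H_\tau$ is deterministic and nonincreasing, and it does not depend on $\theta$. It satisfies $H_{T+1}=0$ and $H_\tau\le H_{\tau+1}+|b_\tau|$.

The variable $W_\tau$ is the sum of a martingale of variance at most $V_\tau$ and a term bounded by $\varepsilon A_\tau$. Chebyshev's inequality gives

$$\mathbb P_\theta(|W_\tau|>n^3H_\tau)\le Cn^{-6}.\tag{7}$$

For the rest of this proof, let $\lambda=(1-\eta)n/T$ and $q=e^{-\lambda}$.

**Lemma 4 (Escape).** *Let $\tau<\tau'$ satisfy $H_\tau>0$, $H_{\tau'}\le n^{-6}H_\tau$, and $H_t\le q^{t-\tau}H_\tau$ for all $t\ge\tau$. Let $d\in\{-1,1\}$. For $T$ large, there is an event of probability at least $n^{-1+\eta/2}$, determined by $\{U_j:\tau\le j<\tau',\ j\notin\mathcal D\}$, on which*

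$$d\,(W_\tau-W_{\tau'})\ge H_\tau/n.$$

*Proof.* For the indices $j$ in the statement, set

$$\xi_j=\begin{cases}\mathbf 1\{U_j\le\mu_*-\varepsilon\}-\mu_*&\text{if }db_j\ge0,\\ \mu_*-\mathbf 1\{U_j\le\mu_*+\varepsilon\}&\text{otherwise.}\end{cases}$$

These variables are independent and have mean $-\varepsilon$. Whatever the $p_j$ are,

$$d\,(W_\tau-W_{\tau'})\ge S:=\sum_j|b_j|\,\xi_j.\tag{8}$$

Let $P$ be the law of $(\xi_j)$. Let $Q$ be the product law on the same values under which $\xi_j$ has mean $-\varepsilon+\delta_j$, where

$$\delta_j=2(1+2/n)\,\varepsilon\,q^{j-\tau}.$$

We claim that $Q(S\ge H_\tau/n)\ge c_0$.

Suppose first that $H_\tau=\varepsilon A_\tau$. Then $A_t\le q^{t-\tau}A_\tau$ for $t\ge\tau$. Summation by parts gives

$$\sum_{j\ge\tau}|b_j|q^{j-\tau}=A_\tau-(1-q)\sum_{i=1}^{T-\tau}q^{i-1}A_{\tau+i}\ge\frac{A_\tau}{1+q}\ge\frac{A_\tau}2.$$

The indices $j\ge\tau'$ contribute at most $A_{\tau'}$ to this sum. Therefore

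$$\mathbb E_QS\ge2\Big(1+\frac2n\Big)\varepsilon\Big(\frac{A_\tau}2-A_{\tau'}\Big)-\varepsilon A_\tau\ge\Big(\frac2n-\frac4{n^6}\Big)H_\tau\ge\frac{H_\tau}n,$$

and Lemma 3 proves the claim.

Suppose instead that $H_\tau=\kappa\sqrt{V_\tau}$. Then $V_{\tau'}\le n^{-12}V_\tau$, so $c_0\sqrt{V_\tau-V_{\tau'}}\ge2H_\tau$. Since $\mathbb E_QS\ge-\varepsilon A_\tau\ge-H_\tau$, Lemma 3 again proves the claim.

We now return to $P$. Under both laws, the variance of each $\xi_j$ is $\sigma^2+\mathcal O(\varepsilon)$. Under $Q$, the variable $\log(dQ/dP)$ is a sum of independent terms, and its mean is

$$(1+o(1))\sum_j\frac{\delta_j^2}{2\sigma^2}\le(1+o(1))\frac{\varepsilon^2}{\lambda\sigma^2}=(1-\eta+o(1))\log n.$$

Its variance is at most $C\sum_j\delta_j^2=\mathcal O(\log n)$. By Chebyshev's inequality, $dQ/dP\le n^{1-3\eta/4}$ with $Q$-probability $1-o(1)$. Hence

$$P(S\ge H_\tau/n)\ge(c_0-o(1))\,n^{-1+3\eta/4}\ge n^{-1+\eta/2}.\qquad\square$$

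We finish the proof of Proposition 1 by distinguishing three cases.

**Case 1: $H_1\le n^{-6}$.** The variable $X-W_1=a_0+\sum_{j\in\mathcal D}a_j(Y_j-\mu_*)$ has a law that does not depend on $\theta$. By (7) and Fubini's theorem, the integral is at most $2(r+n^{-3})+Cn^{-6}$.

**Case 2: some $\tau$ satisfies $m:=\min(|b_\tau|,1)\ge r+n^3H_{\tau+1}$.** Then $\tau$ belongs to a class but not to $\mathcal D$. So there are $K$ indices $j>\tau$ in $\mathcal D$ with $|a_j|\ge m/2$. Consider

$$X-W_{\tau+1}=a_0+\sum_{j\le\tau}a_j(Y_j-\mu_*)+\sum_{j>\tau,\ j\in\mathcal D}a_j(Y_j-\mu_*).$$

In this sum, those $K$ terms are independent of each other and of all the other terms. Applying (6) to them with $h=m/4$ gives

$$\mathbb P_\theta(|X-W_{\tau+1}-\theta|\le m)\le C/\sqrt K.$$

With (7), we obtain $\mathbb P_\theta(|X-\theta|\le r)\le Cn^{-3}$ for every $\theta$.

**Case 3: neither of the above.** If $H_{\tau+1}\le n^{-6}$, then $r+n^3H_{\tau+1}<1$, and the failure of Case 2 gives $|b_\tau|<r+n^3H_{\tau+1}$. Thus

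$$H_{\tau+1}\le n^{-6}\quad\Longrightarrow\quad H_\tau\le n^4\max(r,H_{\tau+1}).\tag{9}$$

We select times as in the lemma of Pliss (1972). Let $\ell_i=n^{-6-10i}$, and let $J$ be the largest integer such that

$$\ell_J\ge re^{\lambda T}=e^{-\eta n+\sqrt n}.$$

Then $J\sim\eta n/(10\log n)$. For $0\le i\le J$, let $\tau_i$ be the last $\tau\le T$ with $H_\tau\ge\ell_iq^\tau$. It exists because $H_1>n^{-6}$, and it is nondecreasing in $i$. By maximality,

$$H_t<\ell_iq^t\le q^{t-\tau_i}H_{\tau_i}\qquad(\tau_i<t\le T+1).$$

Using this at $t=\tau_i+1$, together with (9) and the choice of $J$, we get

$$r\le\ell_iq^{\tau_i}\le H_{\tau_i}\le n^4\ell_iq^{\tau_i}.$$

Consequently,

$$r\le H_{\tau_{i+1}}\le n^{-6}H_{\tau_i}\qquad(0\le i<J).\tag{10}$$

In particular, each pair $(\tau_i,\tau_{i+1})$ satisfies the hypotheses of Lemma 4.

Fix $\theta$. Let $\mathcal G_i$ be generated by the $U_j$ with $j<\tau_i$ or $j\in\mathcal D$. The variable $X-W_{\tau_i}$ is $\mathcal G_i$-measurable. Let $d_i$ be the sign of $X-W_{\tau_i}-\theta$, with $d_i=1$ in case of a tie. Define

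$$E_i=\big\{d_i(W_{\tau_i}-W_{\tau_{i+1}})\ge H_{\tau_i}/n\big\}\in\mathcal G_{i+1}.$$

The two events supplied by Lemma 4 for $d=\pm1$ are independent of $\mathcal G_i$. Hence $\mathbb P_\theta(E_i\mid\mathcal G_i)\ge n^{-1+\eta/2}$. The probability that none of $E_0,\dots,E_{J-1}$ occurs is therefore at most

$$\exp(-Jn^{-1+\eta/2})=o(n^{-3}).$$

If $E_i$ occurs and $|W_{\tau_{i+1}}|\le n^3H_{\tau_{i+1}}$, then (10) gives

$$d_i(X-\theta)\ge(n^{-1}-n^{-3})H_{\tau_i}>r.$$

By (7), $\mathbb P_\theta(|X-\theta|\le r)\le o(n^{-3})+CJn^{-6}=o(n^{-3})$.

In all three cases the integral is $\mathcal O(n^{-3})$, which proves the proposition. □

### Proof of Theorem 2

Fix $\eta\in(0,1)$ and use (4). Let $w=(\varepsilon/\nu)^{1/\alpha}$, and define

$$\Psi_\theta(s)=\mu_*+\operatorname{sign}(s-\theta)\min\big(\varepsilon,\nu|s-\theta|^\alpha\big).\tag{11}$$

For $T$ large, $\Psi_\theta\in\mathcal F(\nu,\alpha)$. Let $\mathbb P_\theta$ be the law of the seed and the responses under $\Psi_\theta$. Put $M=\lceil n\rceil$. Since $w=e^{-n}n^{\mathcal O(1)}$, we have $(3M+1)w\le r$ for $T$ large.

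Let $N_\theta=\#\{t\le T:|s_t-\theta|\le r\}$. Given the seed, the responses are $\varepsilon$-biased, and each $s_t$ is an affine function of them. Proposition 1 therefore gives

$$\int_{1/4}^{3/4}\mathbb E_\theta(N_\theta)\,d\theta\le Tn^{-2}.$$

For $\theta\in[1/4,3/4]$ and $1\le i\le M$, let $\theta_i=\theta+3iw$. The functions $\Psi_\theta$ and $\Psi_{\theta_i}$ agree outside $[\theta-r,\theta+r]$, and both lie within $\varepsilon$ of $\mu_*$. The chain rule for the Kullback–Leibler divergence gives

$$\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta_i})\le C\varepsilon^2\,\mathbb E_\theta(N_\theta).$$

The $M$ events $\{|\hat s-\theta_i|<w\}$ are disjoint. By Pinsker's inequality,

$$\frac1M\sum_{i=1}^M\mathbb P_{\theta_i}(|\hat s-\theta_i|<w)\le\frac1M+C\sqrt{\varepsilon^2\,\mathbb E_\theta(N_\theta)}.$$

Choose $\theta$ with $\mathbb E_\theta(N_\theta)\le2Tn^{-2}$. The right side is then at most $1/n+C\sqrt{\log n/n}=o(1)$.

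Under $\Psi_{\theta_i}$, the regret equals $\varepsilon$ whenever $|\hat s-\theta_i|\ge w$. So for some $i$, the expected regret is at least $(1-o(1))\varepsilon$. Since $\eta$ was arbitrary, the theorem follows. □

### Proof of Proposition 2

We use the following consequence of Gretta and Price (2024, Theorem 1.1). Consider $m$ coins with biases $p_1\le\dots\le p_m$, where $p_1\le\mu_*\le p_m$. Let $0<\varepsilon<\min(\mu_*,1-\mu_*)/2$ and $0<\delta<1/2$. With $\mathcal O(\varepsilon^{-2}\log(m/\delta))$ flips, one can find with probability $1-\delta$ an index $i$ such that $[p_i,p_{i+1}]$ meets $(\mu_*-\varepsilon,\mu_*+\varepsilon)$.

Apply this to the regular grid of $[0,1]$ with $\lceil T^{1/(2\alpha)}\rceil$ intervals. Take $\delta=1/T$, and take $\varepsilon=\mathcal O(\sqrt{\log T/T})$ large enough that $T/2$ trials suffice. With probability $1-1/T$, we obtain neighbors $x<x'$ with $g(x)<\varepsilon$ and $g(x')>-\varepsilon$.

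If $s_*\in[x,x']$, both points have regret at most $\nu/\sqrt T$. Otherwise, the one nearer to $s_*$ has regret below $\varepsilon$. Present each point $\lfloor T/4\rfloor$ times, and return the one whose detection rate is closer to $\mu_*$. This selection adds $\mathcal O(T^{-1/2})$ to the expected regret. □

### Proof of Proposition 3

Let $\beta=\alpha/(2\alpha+1)$, and suppose that the upper limit is zero. Fix a small $a>0$, and put

$$\varepsilon_t=at^{-\beta},\qquad w_t=(\varepsilon_t/\nu)^{1/\alpha},\qquad \Gamma_t=\sum_{j\le t}\gamma_j.$$

At horizon $t$, consider the functions (11) with $\varepsilon=\varepsilon_t$ and $\theta\in\{1/4,3/4\}$. By Markov's inequality, $\mathbb P_\theta(|s_{t+1}-\theta|\ge w_t)\to0$.

For $\tau\le t$, let $A=\sum_{j=\tau}^t\gamma_j$ and $V=\sum_{j=\tau}^t\gamma_j^2$. Condition on the trials before $\tau$, and use the coupling (8) in the direction of $s_\tau-\theta$. By Lemma 3, with probability at least $c_0$,

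$$|s_{t+1}-\theta|\ge|s_\tau-\theta|+c_0\sqrt V-\varepsilon_tA.$$

For all large $t$, it follows that

$$c_0\sqrt V-\varepsilon_tA<w_t\ \text{ for every }\tau\le t,\qquad\text{and}\qquad\varepsilon_t\Gamma_t\ge1/5.\tag{12}$$

The second inequality comes from taking $\tau=1$ and a value of $\theta$ with $|s_1-\theta|\ge1/4$.

Let $m=\lfloor(c_0/(2\varepsilon_t))^2\rfloor$. Since $0<2\beta<1$, we have $1\le m<t$ for large $t$. Apply the first inequality of (12) to the last $m$ trials. As $\sqrt V\ge A/\sqrt m$ and $\varepsilon_t\le c_0/(2\sqrt m)$, we obtain

$$\Gamma_t-\Gamma_{t-m}\le\frac{2w_t\sqrt m}{c_0}\le C\,m\,w_t\varepsilon_t\le C'a^{1+1/\alpha}\sum_{j=t-m+1}^tj^{\beta-1}.$$

Here we used $\beta(1+1/\alpha)=1-\beta$, and $C'$ does not depend on $a$.

Iterating this bound backward from $T$ gives $\Gamma_T\le\mathcal O(1)+C'a^{1+1/\alpha}T^\beta/\beta$. Hence

$$\limsup_{T\to\infty}\varepsilon_T\Gamma_T\le C'a^{2+1/\alpha}/\beta.$$

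For $a$ small enough, this contradicts (12). □
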